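# A Short Proof of the Iteration Bound for a Long-Step Predictor-Corrector Algorithm with Monteiro-Zhang Search Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Shida showed that his long-step predictor-corrector algorithm for monotone semidefinite linear complementarity problems, started at a strictly feasible point, stops in $O(\sqrt{\kappa_\infty}\,n\log(1/\epsilon))$ iterations. Here $\kappa_\infty<\infty$ bounds the condition numbers of the Monteiro-Zhang scalings used, and the neighborhood parameters are fixed. We give a self-contained proof from two elementary lemmas, each of which covers both the predictor and the corrector. The same lemmas give finite termination from infeasible starting points when $\kappa_\infty<\infty$, and an example shows that this assumption cannot simply be dropped. If both line searches are exact, we remove $\kappa_\infty$ from the bounds.

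## 1 Introduction

The analysis of interior-point algorithms for semidefinite problems is usually much longer than that of their linear prototypes, because the matrix variables do not commute. This note treats one such algorithm, for which most of the extra work can be avoided.

Write $\mathcal S$, $\mathcal S_+$ and $\mathcal S_{++}$ for the symmetric, positive semidefinite and positive definite matrices of order $n$. Put $A\bullet B=\operatorname{Tr}A^{\mathrm T}B$, and let $\|\cdot\|$ be the Frobenius norm. Let $\mathcal F\subset\mathcal S\times\mathcal S$ be an affine subspace of dimension $n(n+1)/2$, parallel to the linear space $\mathcal F_0$. We assume monotonicity: $U\bullet V\ge0$ for all $(U,V)\in\mathcal F_0$. The monotone semidefinite linear complementarity problem (SDLCP) of Kojima, Shindoh and Hara [4] asks for

$$(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)\quad\text{with}\quad X\bullet Y=0.\tag{1}$$

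Following Zhang [11], let $H_P(M)$ be the symmetric part of $PMP^{-1}$. A search direction $(U,V)\in\mathcal S\times\mathcal S$ at $(X,Y)\in\mathcal S_{++}\times\mathcal S_{++}$ satisfies

$$H_P(UY+XV)=\beta\tau I-H_P(XY),\tag{2}$$

where $\tau>0$, with $\beta=0$ for a predictor and $\beta=1$ for a corrector. Monteiro and Zhang [5] take $P$ in the class $\mathcal P(X,Y)$ of nonsingular matrices for which $PXYP^{-1}$ is symmetric.

Shida [9] combined these directions with the predictor-corrector scheme of Kojima, Shida and Shindoh [3]. His main result [9, Theorem 2.10] is the bound $O(\sqrt{\kappa_\infty}\,n\log(1/\epsilon))$ from a strictly feasible point, with $\kappa_\infty$ as defined in Section 2. His proof has three ingredients:

- The directions exist by the theory of maximal monotone and antitone subspaces.
- Their size is bounded by the Kronecker product estimates of [5].
- The step lengths are justified by transferring the analysis in [3] of the Alizadeh-Haeberly-Overton direction [1]. This uses a second neighborhood and an eigenvalue comparison from [11].

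We replace the first two ingredients by one computation: square the entries of (2) and add them with weights (Lemma 2.1). We replace the third by evaluating one quadratic form at an eigenvector (Lemma 2.3). The proof uses a single neighborhood, needs no result from the interior-point literature, and covers every scaling and step length allowed in [9].

The underlying ideas have a history. The sum-of-squares identity is classical for linear complementarity problems [2]. Its operator form appears in [5, 11] and in the Jordan-algebraic analysis of Schmieta and Alizadeh [8]; these are the closest earlier estimates. The eigenvector observation is the reason behind the comparison in [11], and continuity is the customary way to retain definiteness. The transfer from the symmetrized product to the true spectrum remains a separate step in recent work such as [10, Lemma 4.2]. Our contribution in Section 2 is to reduce the whole proof to these elementary observations.

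Section 2 contains the complete proof of the main result. The next two sections are not needed for it. Section 3 proves the global convergence theorem [9, Theorem 2.5], with a necessary correction to its termination claim. Section 4 removes $\kappa_\infty$ for exact line searches.

## 2 Predictor-Corrector Interior-Point Algorithm

Fix $\rho\ge1/n$ and $\gamma\in(0,1)$. Constants in $O(\cdot)$ depend only on $\gamma$ and an upper bound for $\rho$, and asymptotic iteration bounds are stated for $0<\epsilon\le1/2$. Put

$$c=\tfrac12\Big(\frac1{1-\gamma}+1+\rho\gamma\Big)\ge1 .$$

For $\gamma'\in[0,1)$ and $\tau\ge0$, define

$$\mathcal N(\gamma',\tau)=\{(X,Y)\in\mathcal S_+\times\mathcal S_+:\ \lambda_{\min}(XY)\ge(1-\gamma')\tau,\ \ X\bullet Y/n\le(1+\rho\gamma')\tau\}.$$

For $\tau>0$ its members are positive definite, and it is the wide neighborhood of [9]. Allowing $\tau=0$ lets a step land on an exact solution.

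Given $P\in\mathcal P(X,Y)$, we scale any pair $(A,B)$ to

$$(\hat A,\hat B)=(PAP^{\mathrm T},\,P^{-\mathrm T}BP^{-1}).$$

This preserves definiteness, the value $A\bullet B$ and the spectrum of $AB$. Since $\hat X\hat Y$ is symmetric, $\hat X$ and $\hat Y$ commute. Multiplying $P$ on the left by an orthogonal matrix changes neither the solutions of (2) nor the norms and spectra of scaled matrices. We may therefore assume

$$\hat X=\operatorname{diag}(x_i),\qquad \hat Y=\operatorname{diag}(y_i).$$

Set

$$g_{ij}=\frac{x_i+x_j}{y_i+y_j},\qquad \kappa=\frac{\max g_{ij}}{\min g_{ij}},\qquad \delta=\frac{\|\hat U\|\,\|\hat V\|}{\tau}.$$

The $g_{ij}$ are the entries of the diagonal matrix $(\hat Y\otimes I+I\otimes\hat Y)^{-1}(\hat X\otimes I+I\otimes\hat X)$, so $\kappa$ is the condition number used in [5, 9]. Let $\kappa_\infty$ be its supremum over the predictor and corrector steps of a run.

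**Lemma 2.1.** *Let $(X,Y)\in\mathcal N(\gamma,\tau)$, $\tau>0$, $P\in\mathcal P(X,Y)$ and $\beta\in\{0,1\}$. Every translate of $\mathcal F_0$ contains exactly one solution of (2). The solution in $\mathcal F_0$ has $\delta\le c\sqrt\kappa\,n$.*

*Proof:* Entry by entry, (2) reads

$$(y_i+y_j)\hat U_{ij}+(x_i+x_j)\hat V_{ij}=\begin{cases}2(\beta\tau-x_iy_i)&\text{if }i=j,\\0&\text{if }i\ne j.\end{cases}\tag{3}$$

Square, divide by $(x_i+x_j)(y_i+y_j)$, and sum over $i,j$. Writing $q(U,V)=\sum_{i,j}(\hat U_{ij}^2/g_{ij}+g_{ij}\hat V_{ij}^2)$, we get

$$q(U,V)+2\,U\bullet V=\sum_i\frac{(\beta\tau-x_iy_i)^2}{x_iy_i}\le\sum_i\Big(\frac{\tau^2}{x_iy_i}+x_iy_i\Big)\le2cn\tau.\tag{4}$$

By the arithmetic-geometric mean inequality,

$$q(U,V)\ge\frac{\|\hat U\|^2}{\max g_{ij}}+(\min g_{ij})\|\hat V\|^2\ge\frac{2\delta\tau}{\sqrt\kappa}.\tag{5}$$

Since $U\bullet V\ge0$ on $\mathcal F_0$, the bound on $\delta$ follows.

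With zero right-hand side in (3), the same computation gives $q(U,V)\le0$ on $\mathcal F_0$, so $U=V=O$. Thus the left side of (2) is an injective linear map $\mathcal F_0\to\mathcal S$. The dimensions agree, so it is bijective, which proves the first assertion. ∎

We now state the algorithm of [9]. Its two tests for the absence of a solution, which [9] allows one to skip for a feasible start, are added in Section 3.

**Algorithm 2.2.**

**Step 0:** Take $\epsilon\ge0$, $\gamma^0\in[0,\gamma]$, $\mu^0>0$ and $(X^0,Y^0)\in\mathcal N(\gamma^0,\mu^0)$. Set $\theta^0=1$ and $k=0$.

**Step 1 (Predictor):** At $(X^k,Y^k)$, with any $P\in\mathcal P(X^k,Y^k)$, solve (2) for $\beta=0$ and $\tau=\theta^k\mu^0$, subject to $(X^k+U,Y^k+V)\in\mathcal F$. Write $\delta_p^k$ for $\delta$. Let $\hat\alpha^k$ be the largest $\alpha\in[0,1]$ with

$$\delta_p^k\alpha^2\le(\gamma-\gamma^k)(1-\alpha).\tag{6}$$

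Take any $\alpha^k\in[\hat\alpha^k,1]$ such that

$$(X^k+\alpha U,Y^k+\alpha V)\in\mathcal N(\gamma,(1-\alpha)\tau)\quad\text{for all }\alpha\in[0,\alpha^k].$$

Set $(X_c^k,Y_c^k)=(X^k,Y^k)+\alpha^k(U,V)$ and $\theta^{k+1}=(1-\alpha^k)\theta^k$.

**Step 2:** Stop if $\theta^{k+1}\le\epsilon$.

**Step 3 (Corrector):** At $(X_c^k,Y_c^k)$, with any $P\in\mathcal P(X_c^k,Y_c^k)$, solve (2) for $\beta=1$ and $\tau=\theta^{k+1}\mu^0$, subject to $(U,V)\in\mathcal F_0$. Write $\delta_c^k$ for $\delta$. Take any $\alpha_c^k\in[0,1]$ and $\gamma^{k+1}$ such that

$$0\le\gamma^{k+1}\le\min_{0\le\alpha\le1}\{(1-\alpha)\gamma+\alpha^2\delta_c^k\}\tag{7}$$

and $(X^{k+1},Y^{k+1})=(X_c^k,Y_c^k)+\alpha_c^k(U,V)$ lies in $\mathcal N(\gamma^{k+1},\tau)$. Increase $k$ by one and return to Step 1.

Solving (6) and (7) recovers the formulas in [9]. For $\gamma^k<\gamma$ we have $\hat\alpha^k=2\big/\big(1+\sqrt{1+4\delta_p^k/(\gamma-\gamma^k)}\big)$. The minimum in (7) is $\gamma(1-\gamma/(4\delta_c^k))$ if $\gamma\le2\delta_c^k$, and $\delta_c^k$ otherwise. We will not need these expressions.

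**Lemma 2.3.** *Let $\gamma',\gamma''\in[0,\gamma]$, $\tau>0$ and $(X,Y)\in\mathcal N(\gamma',\tau)$. Let $(U,V)$ solve (2) with $P\in\mathcal P(X,Y)$ and $\beta\in\{0,1\}$. For $\alpha\in[0,1]$ put*

$$\tau_\alpha=(1-\alpha+\alpha\beta)\tau,\qquad e_\alpha=\big((1-\alpha)\gamma'+\alpha^2\delta\big)\tau .$$

*If $e_\alpha\le\gamma''\tau_\alpha$, then $(X+\alpha U,Y+\alpha V)\in\mathcal N(\gamma'',\tau_\alpha)$.*

*Proof:* For $t\in[0,1]$, equation (2) shows that $Z_t=(\hat X+t\hat U)(\hat Y+t\hat V)$ has the same symmetric part as

$$(1-t)\hat X\hat Y+t\beta\tau I+t^2\hat U\hat V.$$

The trace and the operator norm of $\hat U\hat V$ are at most $\delta\tau$, and $1/n\le\rho$. Hence

$$\operatorname{Tr}Z_t/n\le\tau_t+\rho e_t,\qquad z^{\mathrm T}Z_tz\ge\tau_t-e_t\quad\text{for unit }z\in\mathbb R^n.\tag{8}$$

Taking $z$ to be an eigenvector, we see that every real eigenvalue of $Z_t$ is at least $\tau_t-e_t$.

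This bound is concave in $t$, positive at $0$ and nonnegative at $\alpha$. So neither factor of $Z_t$ becomes singular for $0\le t<\alpha$, and by continuity both are positive semidefinite at $t=\alpha$. The spectrum of $Z_\alpha$ is therefore real, and (8) gives both inequalities defining $\mathcal N(\gamma'',\tau_\alpha)$. ∎

**Theorem 2.4.** *Algorithm 2.2 is well defined. If $(X^0,Y^0)\in\mathcal F$, $\kappa_\infty<\infty$ and $0<\epsilon<1$, it stops after at most*

$$1+\Big\lceil\frac{4c}{\gamma}\sqrt{\kappa_\infty}\;n\log\frac1\epsilon\Big\rceil$$

*iterations, at a point $(X,Y)\in\mathcal F\cap(\mathcal S_+\times\mathcal S_+)$ with $X\bullet Y/n\le(1+\rho\gamma)\epsilon\mu^0$.*

*Proof:* The directions exist by Lemma 2.1. For $\beta=0$, $\gamma'=\gamma^k$ and $\gamma''=\gamma$, the hypothesis of Lemma 2.3 is exactly (6). It holds on $[0,\hat\alpha^k]$, so $\alpha^k=\hat\alpha^k$ is admissible in Step 1. For $\beta=1$ and $\gamma'=\gamma$, the lemma shows that the minimizer in (7), together with the minimum value, is admissible in Step 3. This value is less than $\gamma$, so the iteration can continue.

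Suppose that $\delta_p^k\le D_p$ and $\delta_c^k\le D_c$ throughout the run, where $D_p,D_c\ge1$. Putting $\alpha=\gamma/(2D_c)$ in (7) gives $\gamma-\gamma^k\ge\gamma^2/(4D_c)$ for $k\ge1$. Then $a=\gamma/(4\sqrt{D_pD_c})\le1/4$ satisfies (6), because

$$D_pa^2=\frac{\gamma^2}{16D_c}\le(\gamma-\gamma^k)(1-a).$$

Thus $\alpha^k\ge a$ for $k\ge1$, and

$$\theta^{k+1}\le(1-a)^k\le\exp\Big(-\frac{\gamma k}{4\sqrt{D_pD_c}}\Big).\tag{9}$$

For a feasible start, all iterates lie in $\mathcal F$ and all directions lie in $\mathcal F_0$. Lemma 2.1 therefore allows $D_p=D_c=c\sqrt{\kappa_\infty}\,n$, and (9) gives the iteration bound. The last point lies in $\mathcal N(\gamma,\theta^{k+1}\mu^0)$, which bounds the gap. ∎

## 3 Global Convergence

We now allow $(X^0,Y^0)\notin\mathcal F$. As in [9], take $\mu^0=X^0\bullet Y^0/n$, fix $\omega^*\ge1$, and put $\sigma=1+2\omega^*/(1-\gamma)$. Before Steps 1 and 3, the algorithm tests

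$$\theta\,(X^0\bullet Y+X\bullet Y^0)\le\sigma\,X\bullet Y\tag{10}$$

and stops if this fails. Here $(X,Y,\theta)$ is the current triple, $(X^k,Y^k,\theta^k)$ or $(X_c^k,Y_c^k,\theta^{k+1})$.

Fix $(\bar X,\bar Y)\in\mathcal F$ and $\omega\ge1$ with

$$-\omega X^0\preceq X^0-\bar X\preceq\omega X^0,\qquad-\omega Y^0\preceq Y^0-\bar Y\preceq\omega Y^0 .$$

Such an $\omega$ always exists. Part (ii) below uses the usual monotonicity argument for infeasible methods, as in [3]. For another infeasible algorithm with the same class of directions, Rangarajan [7] proved a polynomial bound in the spirit of (iii).

**Theorem 3.1.**

*(i) Every current triple satisfies*

$$(X,Y)\in\mathcal N(\gamma,\theta\mu^0)\cap\big[\mathcal F+\theta(X^0-\bar X,\,Y^0-\bar Y)\big].\tag{11}$$

*In particular, a stop at Step 2 returns a point satisfying (11) with $\theta\le\epsilon$. Moreover, $\gamma^k<\gamma$ for $k\ge1$, and $\theta^{k+1}<\theta^k$ whenever $\gamma^k<\gamma$.*

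*(ii) If (10) fails, then (1) has no solution with $X^*\preceq\omega^*X^0$ and $Y^*\preceq\omega^*Y^0$.*

*(iii) If $\kappa_\infty<\infty$ and $\epsilon>0$, the algorithm stops. The number of iterations is $O(\omega\sigma\sqrt{\kappa_\infty}\,n^{3/2}\log(1/\epsilon))$.*

*Proof:* (i) The predictor averages the current point and a point of $\mathcal F$, with weights $1-\alpha^k$ and $\alpha^k$. The corrector moves along $\mathcal F_0$. This gives the affine condition by induction. The rest follows from (6), (7) and Theorem 2.4.

(ii) Suppose such a solution exists, and put $(X',Y')=\theta(X^0,Y^0)+(1-\theta)(X^*,Y^*)$. By (11), $(X-X',Y-Y')\in\mathcal F_0$, so

$$\theta(X^0\bullet Y+X\bullet Y^0)\le X'\bullet Y+X\bullet Y'\le X\bullet Y+X'\bullet Y'.$$

This implies (10), since

$$X'\bullet Y'\le\big(\theta^2+2\theta(1-\theta)\omega^*\big)n\mu^0\le2\omega^*\theta n\mu^0\le\frac{2\omega^*}{1-\gamma}X\bullet Y .$$

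(iii) Only the predictor needs a new estimate. Put $(A,B)=\theta(X^0-\bar X,Y^0-\bar Y)$, so that $(U+A,V+B)\in\mathcal F_0$. Monotonicity and the arithmetic-geometric mean inequality, applied to the scaled entries, give

$$-2\,U\bullet V\le2(U\bullet B+A\bullet V+A\bullet B)\le\tfrac12q(U,V)+3q(A,B).$$

By (4), $q(U,V)\le4cn\tau+6q(A,B)$.

Let $\lambda=(1-\gamma)\tau$. Since $x_iy_i\ge\lambda$, we have $\lambda/(y_iy_j)\le g_{ij}\le x_ix_j/\lambda$. Also, $-C\preceq Z\preceq C$ implies $\|Z\|\le\operatorname{Tr}C$, as one sees in an eigenbasis of $Z$. With (10), these facts yield

$$\begin{aligned}\lambda\,q(A,B)&\le\|\hat Y^{1/2}\hat A\hat Y^{1/2}\|^2+\|\hat X^{1/2}\hat B\hat X^{1/2}\|^2\\&\le(\omega\theta)^2\big[(X^0\bullet Y)^2+(X\bullet Y^0)^2\big]\le\big(\omega\sigma(1+\rho\gamma)n\tau\big)^2 .\end{aligned}$$

Consequently

$$q(U,V)=O(\omega^2\sigma^2n^2)\,\tau.\tag{12}$$

By (5), we can apply (9) with $D_p=O(\omega^2\sigma^2\sqrt{\kappa_\infty}\,n^2)$ and $D_c=c\sqrt{\kappa_\infty}\,n$. ∎

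**Remark 3.2.** Finite termination is stated in [9, Theorem 2.5(v)] with no condition on the scalings. In that generality it fails.

Take $n=2$, $\mathcal F=\{(Z,Z):Z\in\mathcal S\}$, $X^0=Y^0=I$ and $\gamma^0=0$. At $X=Y=xI$, every nonsingular $P$ is admissible, and the direction is $U=V=\frac{\beta\tau-x^2}{2x}I$. So all iterates have this form.

For $P=\operatorname{diag}(t,1)$ with $t\ge1$, we have $\delta_p^k\ge(1-\gamma)t^2/4$. At iteration $k$, take $t$ so large that $\hat\alpha^k\le2^{-k-2}$, and use $\alpha^k=\hat\alpha^k$. Then $\theta^k\ge1/2$ for all $k$. The test (10) always holds, because $(O,O)$ solves (1). For $\epsilon<1/2$ this run never stops.

## 4 Exact Line Searches

We call the line searches *exact* if $\alpha^k$ is as large as Step 1 permits and $\gamma^{k+1}$ is as small as Step 3 permits. Both extrema are attained, since the constraints are closed. For these choices we can use $q$ directly and avoid (5), the only place where $\kappa$ entered. Matrix exponentials define the iterates of the geodesic method [6]; below they serve only to estimate a straight-line step.

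**Lemma 4.1.** *There is a constant $K\ge1$, depending only on $\gamma$, with the following property. In the setting of Lemma 2.3, suppose that $q(U,V)\le m\tau$ with $m\ge1$. Then, for $0\le\alpha\le1/(2\sqrt{Km})$, that lemma holds with $Km$ in place of $\delta$.*

*Proof:* We work with the scaled matrices and drop the hats. Since $U\bullet V\le q(U,V)/2\le Km\tau$, the trace estimate in (8) is unchanged.

Define $M\in\mathcal S$ by $M_{ij}=U_{ij}/(x_i+x_j)$. By (3),

$$U=MX+XM,\qquad V=\beta\tau X^{-1}-Y-(MY+YM).$$

Put $L=X^{-1/2}MX^{1/2}$, $J=Y^{-1/2}MY^{1/2}$ and $R=\beta\tau(XY)^{-1}-I$. Then

$$U_{ij}^2/g_{ij}\ge M_{ij}^2(x_jy_i+x_iy_j)\ge(1-\gamma)\tau\,(L_{ij}^2+J_{ij}^2).$$

Summing, we find that $L$ and $J$ have operator norm at most $\sqrt m/(1-\gamma)$. The same holds for $R$, because $x_iy_i\ge(1-\gamma)\tau$.

Consider

$$\begin{aligned}X'&=e^{-\alpha M}(X+\alpha U)e^{-\alpha M}=X^{1/2}\big[e^{-\alpha L}(I+\alpha L+\alpha L^{\mathrm T})e^{-\alpha L^{\mathrm T}}\big]X^{1/2},\\Y'&=e^{\alpha M}(Y+\alpha V)e^{\alpha M}=Y^{1/2}\big[e^{\alpha J}(I+\alpha R-\alpha J-\alpha J^{\mathrm T})e^{\alpha J^{\mathrm T}}\big]Y^{1/2}.\end{aligned}$$

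To first order in $\alpha$, the brackets equal $I$ and $I+\alpha R$. For $m\alpha^2\le1$, the exponential series bounds the operator norms of both remainders by $\eta=Km\alpha^2/2$, for a suitable $K=K(\gamma)\ge1$.

In the stated range, $\alpha\le1/2$ and $\eta\le1/8$. Using $Y\succeq(1-\gamma')\tau X^{-1}$, we obtain

$$X'\succeq(1-\eta)X,\qquad Y'\succeq(1-\alpha-\eta)Y+\alpha\beta\tau X^{-1}\succeq b\tau X^{-1},$$

where $b=(1-\alpha-\eta)(1-\gamma')+\alpha\beta\in(0,1]$. Hence $X+\alpha U$ and $Y+\alpha V$ are positive definite. Their product is similar to $X'Y'$, and

$$\lambda_{\min}(X'Y')\ge(1-\eta)b\tau\ge(b-\eta)\tau\ge\tau_\alpha-\big((1-\alpha)\gamma'+Km\alpha^2\big)\tau .$$

This is the required eigenvalue estimate. ∎

**Theorem 4.2.** *Suppose that the line searches are exact, and let the scalings $P\in\mathcal P(X,Y)$ be arbitrary. From a strictly feasible point, Algorithm 2.2 stops in $O(n\log(1/\epsilon))$ iterations. In the setting of Section 3, it stops in $O(\omega\sigma n^{3/2}\log(1/\epsilon))$ iterations.*

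*Proof:* By (4), Lemma 4.1 applies to every corrector with $m_c=2cn$. It applies to every predictor with $m_p=2cn$ for a feasible start, and with $m_p=O(\omega^2\sigma^2n^2)$ in general, by (12).

Put $D_p=Km_p$ and $D_c=Km_c$. The trial steps $\gamma/(2D_c)$ and $a=\gamma/(4\sqrt{D_pD_c})$ from the proof of Theorem 2.4 lie in the respective ranges of Lemma 4.1. Exact correction therefore gives $\gamma-\gamma^k\ge\gamma^2/(4D_c)$ for $k\ge1$. Every predictor step of length at most $a$ then stays in the neighborhood, so $\alpha^k\ge a$. Thus (9) holds, and both bounds follow. ∎

## 5 Concluding Remarks

The iteration bound of [9] follows from the two estimates (4) and (8), applied with $\beta=0$ and $\beta=1$. The factor $\sqrt{\kappa_\infty}$ comes from the step rules (6) and (7), which measure a direction by $\|\hat U\|\,\|\hat V\|$ rather than by $q(U,V)$.

For example, $P=X^{-1/2}$ and $P=Y^{1/2}$ have $\kappa=\lambda_{\max}(XY)/\lambda_{\min}(XY)=O(n)$. From a strictly feasible point, Theorem 2.4 then gives $O(n^{3/2}\log(1/\epsilon))$ iterations for all admissible steps, while Theorem 4.2 gives $O(n\log(1/\epsilon))$ for exact line searches. We have not revisited the conditional superlinear convergence results of [9, Section 3].
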